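# Inclusion-Optimal Bayesian Networks: Causally Sound under Faithfulness, Even with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Chickering and Meek (2003) left in doubt whether Bayesian networks can be learned efficiently and correctly under reasonable assumptions. Their analysis assumes that the data are perfect with respect to a directed acyclic graph (DAG) over the observed variables, a property that one hidden common cause can destroy. We assume instead that the data are perfect with respect to a causal DAG with any number of hidden and selection variables.

Let $\mathcal H$ be an inclusion-optimal DAG over the observed variables, such as the large-sample output of greedy equivalence search. We prove that the true causal DAG is a subgraph of a causal DAG whose observed independence constraints are exactly those of $\mathcal H$. We also prove that no compelled edge of $\mathcal H$ points from an effect to its cause. For positive distributions without selection, it follows that every identification formula that would be justified if $\mathcal H$ were a perfect map, with hidden variables allowed, gives the true causal effect.

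We then study the cost of these guarantees for $n$ observed variables without selection. With $O(n^5)$ calls to an independence oracle, any DAG that can represent the distribution can be repaired so that it keeps all of its independence constraints and no compelled edge points from an effect to its cause. A repair that achieves the subgraph guarantee requires exponentially many calls in the worst case.

## 1 Introduction

A correctness result for a learning algorithm is only as useful as its assumptions are plausible. Cheng, Greiner, Kelly, Bell and Liu (2002) gave a polynomial algorithm for learning Bayesian networks under an assumption called monotone DAG faithfulness. Chickering and Meek (2003) showed that this assumption conflicts with ordinary faithfulness outside a very small class of structures. They also described a structure on which any exact independence-based algorithm needs exponentially many tests.

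Both papers take for granted that some DAG over the observed variables has exactly the independence constraints of the data. Even when the generative process is faithful, this can fail because a common cause was not measured. Every DAG over the observed variables is then wrong in some respect.

Score-based search still has a guarantee in this case. Greedy equivalence search (GES) converges to an *inclusion-optimal* DAG: one that can represent the distribution, and has no proper DAG submodel that can do so (Chickering and Meek, 2002). But this is a statement about representation. There may be many inclusion-optimal DAGs, they may disagree about the direction of an edge, and they may join variables that are independent. It is not apparent that they support any causal conclusion.

In this paper, we show that they do. If $\mathcal H$ is inclusion optimal and the generative process is faithful, then the true causal structure can be enlarged until its observed independence constraints are exactly those of $\mathcal H$. The enlargement deletes and reverses nothing. Claims that one variable does not cause another, that two variables are not confounded, or that an effect equals a given formula all survive the deletion of edges. For such claims, an inclusion-optimal DAG can be used exactly as a perfect map would be used by someone who allows for hidden variables.

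We also separate these claims by cost, assuming that there is no selection. Sound edge directions can be obtained from any valid starting structure with polynomially many independence tests, however complex the generative structure is. The full guarantee cannot, because the worst-case structure of Chickering and Meek can conceal a confounder.

Section 2 gives definitions, and Section 3 reviews earlier work. Section 4 contains two examples, the main theorem and its consequences. Section 5 treats the number of oracle calls, and Section 6 discusses limitations. The longer proofs are in the appendix.

## 2 Background

Calligraphic letters denote graphs, capital letters denote discrete variables, and bold letters denote sets. The *family* $\mathbf{Fam}_{\mathcal G}(V)$ consists of $V$ and its parents $\mathbf{Pa}_{\mathcal G}(V)$. Every variable counts as its own ancestor. A set is *ancestral* if it contains all ancestors of its members.

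### 2.1 Hidden Variables and Inclusion Optimality

The *generative structure* $\mathcal G$ is a causal DAG over observed variables $\mathbf O$, hidden variables $\mathbf L$, and selection variables $\mathbf S$. The distribution $p$ is that of $\mathbf O$ given a fixed value of $\mathbf S$. We put $n=|\mathbf O|$ and write $\mathbf{An}(\mathbf W)$ for the ancestors of $\mathbf W$ in $\mathcal G$.

Let $I(\mathcal G)$ be the set of triples $(\mathbf X;\mathbf Y|\mathbf Z)$ of disjoint subsets of $\mathbf O$ such that $\mathbf Z\cup\mathbf S$ d-separates $\mathbf X$ from $\mathbf Y$ in $\mathcal G$. We assume that $p$ is *perfect* (Markov and faithful) with respect to $\mathcal G$, so that its independence facts are exactly $I(\mathcal G)$. An *independence oracle* decides membership in this set.

A DAG $\mathcal H$ over $\mathbf O$ is the special case with no hidden or selection variables. It can represent $p$ if and only if $I(\mathcal H)\subseteq I(\mathcal G)$.

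**Definition 1 (Inclusion Optimal)** *A DAG $\mathcal H$ over $\mathbf O$ is* inclusion optimal *for $\mathcal G$ if $I(\mathcal H)\subseteq I(\mathcal G)$ and no DAG $\mathcal F$ over $\mathbf O$ satisfies $I(\mathcal H)\subsetneq I(\mathcal F)\subseteq I(\mathcal G)$.*

### 2.2 Moral Graphs and Orders

For $\mathbf W\subseteq\mathbf O$, form an undirected graph on $\mathbf{An}(\mathbf W\cup\mathbf S)$ by making the family of each of these variables a clique. Then delete $\mathbf S$. We call the result $M_{\mathcal G}(\mathbf W)$, or $M(\mathbf W)$ when the graph is the generative structure.

**Fact 1 (Lauritzen et al., 1990)** *$(\mathbf X;\mathbf Y|\mathbf Z)\in I(\mathcal G)$ if and only if $\mathbf Z$ separates $\mathbf X$ from $\mathbf Y$ in $M(\mathbf X\cup\mathbf Y\cup\mathbf Z)$.*

Distinct $U,V\in\mathbf W$ are *linked in $\mathbf W$* if $M(\mathbf W)$ has a path between them whose interior lies outside $\mathbf W$. Allowing the path to repeat variables makes no difference. By Fact 1, $U$ and $V$ are linked exactly when they are dependent given the rest of $\mathbf W$, which takes one oracle call to check. Let $\mathbf N_{\mathbf W}(V)$ be the set of variables linked to $V$ in $\mathbf W$.

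**Proposition 1** *Let $V_1,\dots,V_n$ be a topological order of $\mathcal H$, and let $\mathbf W_i=\{V_1,\dots,V_i\}$. Then $I(\mathcal H)\subseteq I(\mathcal G)$ if and only if $\mathbf N_{\mathbf W_i}(V_i)\subseteq\mathbf{Pa}_{\mathcal H}(V_i)$ for every $i$.*

**Proof:** By Fact 1, the $i$th containment says that, according to $I(\mathcal G)$, the variable $V_i$ is independent of its other predecessors given $\mathbf{Pa}_{\mathcal H}(V_i)$. These $n$ statements generate $I(\mathcal H)$ under the semi-graphoid axioms (Verma and Pearl, 1988), and $I(\mathcal G)$ satisfies those axioms. ■

For an order $\pi$ of some or all of the observed variables, let $\mathcal H_\pi$ be the DAG in which each $V_i$ has parent set $\mathbf N_{\mathbf W_i}(V_i)$. Proposition 1 gives $I(\mathcal H_\pi)\subseteq I(\mathcal G)$.

### 2.3 Equivalence

Two DAGs over $\mathbf O$ are *equivalent* if they have the same independence constraints. This holds if and only if they have the same adjacencies and v-structures (Verma and Pearl, 1991). An edge is *compelled* if it has the same direction in all equivalent DAGs. The *components* of $\mathcal H$ are the connected components that remain when the compelled edges are removed.

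**Fact 2 (Andersson et al., 1997; Tarjan and Yannakakis, 1984)** *Compelled edges join distinct components and induce an acyclic graph on the components. All members of a component $\mathbf B$ have the same set $\mathbf{Pa}(\mathbf B)$ of parents outside $\mathbf B$. The DAGs equivalent to $\mathcal H$ are obtained by independently orienting each component without cycles or v-structures. If a graph has such an orientation, then one whose order begins with any prescribed ordered clique can be found in polynomial time.*

## 3 Independence-Based and Score-Based Learning with Hidden Variables

### 3.1 Independence-Based Algorithms

The FCI algorithm (Spirtes, Meek and Richardson, 1995; Zhang, 2008a) uses an independence oracle to describe all generative structures with the observed constraints. Methods for identifying effects from this description are given by Zhang (2008b), Perković et al. (2018), and Jaber, Zhang and Bareinboim (2019). They presuppose that the truth belongs to the class described.

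Some conclusions need fewer tests. Spirtes (2001) shows that FCI remains sound when its search is stopped early, and Claassen and Heskes (2011) derive ancestral relations from individual minimal independence facts. For distributions that are perfect with respect to a DAG over $\mathbf O$, Shiragur, Zhang and Uhler (2024) recover a coarse causal order with polynomially many tests. In the same setting, Franquesa Monés, Zhang and Uhler (2026) recover the equivalence class with $n^{O(s)}$ tests, where $s$ is the size of the largest clique within a component.

### 3.2 Score-Based Algorithms

In the large-sample limit, GES (Chickering, 2002) returns an inclusion-optimal DAG under the assumptions of Section 2.1 (Chickering and Meek, 2002). So does exact maximization of a consistent score, although that problem is NP-hard (Chickering, Heckerman and Meek, 2004).

Two earlier results on the causal meaning of such output are closest to ours. Mani, Spirtes and Cooper (2006) treat four observed variables. They show that if $Z_1\to X\leftarrow Z_2$, $X\to Y$ scores best in the limit, then $X$ is an unconfounded cause of $Y$. Ogarrio, Spirtes and Ramsey (2016) extract candidate adjacencies and some orientations from the output of GES, and then correct the graph with further independence tests.

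We know of no earlier result that justifies all compelled directions, or general effect formulas, for an arbitrary inclusion-optimal DAG.

## 4 Inclusion-Optimal Structures are Causally Sound

### 4.1 Two Examples

Our first example shows that it is not enough for a DAG to represent $p$ and have no removable edge. Let $\mathcal G$ be
$$Z_1\to A\leftarrow Z_2,\qquad A\to B\to C,$$
with every variable observed, and let $\pi=(Z_1,Z_2,C,A,B)$. In $\mathcal H_\pi$, the parents of $C$ are $Z_1,Z_2$, those of $A$ are $Z_1,Z_2,C$, and those of $B$ are $A,C$. No edge can be removed. The edge $Z_1\to C$ belongs to a v-structure, and $Z_1$ is not adjacent to $B$. Therefore $C\to B$ is compelled, although $B$ causes $C$.

Our second example shows that inclusion optimality does not make every edge causal. Let $\mathcal G$ be
$$Z_1\to X\leftarrow Z_2,\qquad X\to A\leftarrow L\to B\leftarrow C,$$
with $L$ hidden. Form $\mathcal H$ by deleting $L$ and adding $A\to B$ and $X\to B$.

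This DAG represents $p$ by Proposition 1. It is inclusion optimal, because $X,B$ is the only adjacent pair that can be separated, and dropping that adjacency would require both $X\to A\leftarrow B$ and $A\to B\leftarrow C$. Both added edges are compelled, yet neither $X$ nor $A$ causes $B$. Nevertheless, no edge points from an effect to its cause, and Corollary 3 below shows that $\mathcal H$ predicts the result of intervening on $X$ exactly.

### 4.2 The Main Result

When $\mathbf S=\emptyset$, we write $\mathcal G\cup\mathcal F$ for the graph obtained by adding the edges of $\mathcal F$ to $\mathcal G$. The variables in $\mathbf L$ remain hidden.

**Definition 2 (Cover)** *Suppose $\mathbf S=\emptyset$. A DAG $\mathcal H$ over $\mathbf O$* covers *$\mathcal G$ if there is a DAG $\mathcal F$ equivalent to $\mathcal H$ such that $\mathcal G\cup\mathcal F$ is acyclic and $I(\mathcal G\cup\mathcal F)=I(\mathcal H)$.*

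The key step is that any DAG representing $p$ can be brought into agreement with the causal order without losing an independence constraint. The proof is in the appendix.

**Theorem 1** *Let $\mathcal H$ be a DAG over $\mathbf O$ with $I(\mathcal H)\subseteq I(\mathcal G)$. There are a DAG $\mathcal F$ over $\mathbf O$ and a DAG $\mathcal G^+$ with the following properties.*

1. *$\mathcal G^+$ is obtained from $\mathcal G$ by adding edges between observed variables and adding selection variables with observed parents. If $\mathbf S=\emptyset$, then $\mathcal G^+=\mathcal G\cup\mathcal F$.*
2. *$I(\mathcal H)\subseteq I(\mathcal G^+)\subseteq I(\mathcal F)\subseteq I(\mathcal G)$.*
3. *If $X\to Y$ is compelled in $\mathcal F$, then $Y\notin\mathbf{An}(\{X\}\cup\mathbf S)$.*

Our main result follows.

**Theorem 2** *Let $\mathcal H$ be inclusion optimal for $\mathcal G$.*

1. *$\mathcal G$ is a subgraph of a DAG $\mathcal G^+$, with the same observed and hidden variables and possibly more selection variables, such that $I(\mathcal G^+)=I(\mathcal H)$.*
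2. *If $X\to Y$ is compelled in $\mathcal H$, then in $\mathcal G$ the variable $Y$ is an ancestor neither of $X$ nor of any selection variable.*
3. *If $\mathbf S=\emptyset$, then $\mathcal H$ covers $\mathcal G$.*

**Proof:** Apply Theorem 1. Inclusion optimality forces $I(\mathcal H)=I(\mathcal F)$, and hence $I(\mathcal G^+)=I(\mathcal H)$. The DAGs $\mathcal H$ and $\mathcal F$ are equivalent, so they have the same compelled edges. ■

### 4.3 Causal Consequences

**For the rest of Section 4 and in Section 5, we assume $\mathbf S=\emptyset$.**

Call a property of generative structures *hereditary* if it is preserved when edges are deleted. The next result characterizes the hereditary conclusions that can be drawn from an inclusion-optimal DAG.

**Corollary 1** *Fix a DAG $\mathcal H$ over $\mathbf O$, and consider generative structures without selection. A hereditary property holds for every $\mathcal G$ for which $\mathcal H$ is inclusion optimal if and only if it holds for every $\mathcal G$ with $I(\mathcal G)=I(\mathcal H)$.*

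**Proof:** If $I(\mathcal G)=I(\mathcal H)$, then $\mathcal H$ is inclusion optimal for $\mathcal G$. This gives one direction. For the other, the property holds for the graph $\mathcal G\cup\mathcal F$ supplied by Theorem 2, and therefore for $\mathcal G$. ■

For any formula $\phi$, the following property is hereditary: every parameterization with strictly positive $p$ satisfies $p(\mathbf y\mid do(\mathbf x))=\phi(p)$. The reason is that a parameterization of a subgraph is also a parameterization of the larger graph, with the same interventional distributions. We may therefore apply the identification methods of Section 3.1 to the constraints $I(\mathcal H)$ in place of $I(\mathcal G)$. Every formula that they return is correct.

We now give two explicit consequences. An observed variable $X$ is a *direct cause* of an observed variable $Y$ if $\mathcal G$ has a directed path from $X$ to $Y$ whose interior is hidden. Two observed variables are *confounded* if some hidden variable has such paths to both. The *districts* of $\mathbf T\subseteq\mathbf O$ are the connected components of the confounding relation restricted to $\mathbf T$.

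Given a topological order of $\mathcal G$, let $\mathbf D_V$ be the district containing $V$ in the set consisting of $V$ and its observed predecessors. Let $q[\mathbf T]$ be the distribution of $\mathbf T$ under an intervention on $\mathbf O\setminus\mathbf T$.

**Fact 3 (Tian and Pearl, 2002)** *The variable $V$ is d-separated from its remaining observed predecessors by $\mathbf D_V\setminus\{V\}$ together with the direct causes of members of $\mathbf D_V$. If $p$ is strictly positive, then*
$$q[\mathbf T]=\prod_{\mathbf D\text{ a district of }\mathbf T}q[\mathbf D],\qquad q[\mathbf D_V]=\prod_{U\in\mathbf D_V}p(u\mid\text{observed predecessors of }U).$$

**Lemma 1** *Suppose that $\mathcal H$ covers $\mathcal G$ through $\mathcal F$, and use a topological order of $\mathcal G\cup\mathcal F$. If $X\in\mathbf D_V\setminus\{V\}$, then $\mathbf{Fam}_{\mathcal F}(X)\subseteq\mathbf{Pa}_{\mathcal F}(V)$.*

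**Proof:** Let $\mathbf W$ consist of $V$ and its observed predecessors, and let $Z\in\mathbf{Fam}_{\mathcal F}(X)$. If $Z\in\mathbf D_V$, a shortest chain of confounded pairs within $\mathbf D_V$ gives a path from $Z$ to $V$. Otherwise, take such a path from $X$ and prefix the edge $Z\to X$.

In both cases, the observed interior variables are colliders in $\mathbf W\setminus\{Z,V\}$, and the hidden ones are non-colliders. The path is thus active in $\mathcal G\cup\mathcal F$ given $\mathbf W\setminus\{Z,V\}$. It may repeat variables, which does not affect d-connection (Chickering and Meek, 2003, Proposition 1). Since $I(\mathcal G\cup\mathcal F)=I(\mathcal F)$, the variable $Z$ must be a parent of $V$ in $\mathcal F$. ■

Following Zhang (2008b), call an edge $X\to Y$ of $\mathcal H$ *visible* if there is a compelled edge $Z\to X$ with $Z$ not adjacent to $Y$. A visible edge is itself compelled. The next result extends the conclusion of Mani, Spirtes and Cooper to networks of any size.

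**Corollary 2** *Suppose $\mathbf S=\emptyset$, $\mathcal H$ is inclusion optimal for $\mathcal G$, and $X\to Y$ is visible. Then $X$ and $Y$ are not confounded. If, in addition, no DAG equivalent to $\mathcal H$ contains a path $X\to U\to Y$, then $X$ is a direct cause of $Y$.*

**Proof:** Take $\mathcal F$ and an order as in Lemma 1. Visibility and that lemma give $X\notin\mathbf D_Y$, which proves the first claim.

Let $\mathbf W$ consist of $Y$ and its observed predecessors. We have $X\in\mathbf N_{\mathbf W}(Y)$, since otherwise Proposition 1 would allow us to delete $X\to Y$ from the inclusion-optimal DAG $\mathcal F$. By Facts 1 and 3, $X$ is then a direct cause of some $U\in\mathbf D_Y$. No observed set separates $X$ from $U$, so $\mathcal F$ contains $X\to U$. If $U\ne Y$, Lemma 1 shows that $\mathcal F$ also contains $U\to Y$, contrary to the hypothesis. ■

We can also say when the ordinary causal reading of the network, which ignores hidden variables altogether, is correct.

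**Corollary 3** *Suppose $\mathbf S=\emptyset$ and $\mathcal H$ covers $\mathcal G$, as it does when it is inclusion optimal. Let $\mathbf X$ be a union of components of $\mathcal H$ such that every edge from $\mathbf X$ to $\mathbf T=\mathbf O\setminus\mathbf X$ is visible. Then every parameterization of $\mathcal G$ with strictly positive $p$ satisfies*
$$p(\mathbf t\mid do(\mathbf x))=\prod_{V\in\mathbf T}p\bigl(v\mid\mathbf{pa}_{\mathcal H}(V)\bigr).\tag{1}$$

**Proof:** Take $\mathcal F$ and an order as in Lemma 1. If $V\in\mathbf T$ and $X\in\mathbf D_V\cap\mathbf X$, the lemma gives an edge $X\to V$ that is not visible. Hence $\mathbf D_V\subseteq\mathbf T$ for all $V\in\mathbf T$.

It follows that each district of $\mathbf T$ equals $\mathbf D_V$, where $V$ is its last member. Fact 3 and the Markov property of $\mathcal F$ now give (1) with $\mathcal F$ in place of $\mathcal H$. In either DAG, the product of the factors in a component $\mathbf B$ is $p(\mathbf b\mid\mathbf{pa}(\mathbf B))$, so the two expressions agree. ■

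## 5 What Polynomially Many Oracle Calls Can Guarantee

The worst-case structure of Chickering and Meek (2003) is a complete DAG with one edge removed, where the missing edge is revealed by only one of exponentially many conditioning sets. It shows that inclusion optimality cannot be reached with polynomially many calls to an independence oracle. We therefore ask whether its causal consequences can be reached more cheaply.

A complete DAG has these consequences vacuously. To make the question meaningful, we give the algorithm a starting DAG and require it to retain all of that DAG's independence constraints. The starting DAG might be $\mathcal H_\pi$ for an order $\pi$ found by any heuristic.

### 5.1 Sound Directions are Easy to Obtain

**Theorem 3** *Suppose $\mathbf S=\emptyset$. Given a DAG $\mathcal H_0$ over $\mathbf O$ with $I(\mathcal H_0)\subseteq I(\mathcal G)$, a polynomial-time algorithm making $O(n^5)$ calls to an independence oracle finds a DAG $\mathcal H$ such that*

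1. *$I(\mathcal H_0)\subseteq I(\mathcal H)\subseteq I(\mathcal G)$, and*
2. *$Y\notin\mathbf{An}(X)$ for every compelled edge $X\to Y$ of $\mathcal H$.*

The theorem needs no bound on degrees, clique sizes, or the number of hidden variables. The algorithm examines at most $2n$ sets of variables in each round. Either one of these sets shows how to obtain a DAG with fewer edges, or together they certify every compelled direction. The algorithm and its proof are in the appendix.

### 5.2 Why Sound Effects are Hard to Obtain

**Theorem 4** *For every $n\ge6$ there is a DAG $\mathcal H_0$ over $n$ binary variables with the following property. Consider a deterministic algorithm that, for every $\mathcal G$ without selection and with $I(\mathcal H_0)\subseteq I(\mathcal G)$, uses an independence oracle to find a DAG that covers $\mathcal G$ and retains the constraints of $\mathcal H_0$. The algorithm makes at least $2^{n-4}-2$ calls in the worst case. This holds even if $\mathcal G$ has at most one hidden variable.*

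**Proof:** Let $\mathbf O=\{Z_1,Z_2,Y\}\cup\mathbf K$, where $|\mathbf K|=n-3$. In $\mathcal H_0$, the set $\mathbf K$ is complete, both $Z_i$ are parents of every member of $\mathbf K$, and every member of $\mathbf K$ is a parent of $Y$. The set $\mathbf K$ is a component, and the edges into $Y$ are visible. If $\mathcal H_0$ covers $\mathcal G$, Corollary 3 therefore gives
$$p(y\mid do(\mathbf k))=p(y\mid\mathbf k)\tag{2}$$
for all positive parameterizations of $\mathcal G$.

Fix $A\in\mathbf K$. For each ordered partition of $\mathbf K\setminus\{A\}$ into non-empty sets $\mathbf X$ and $\mathbf X'$, construct $\mathcal G_{\mathbf X}$ from $\mathcal H_0$ as follows:

- Orient $\mathbf K$ in the order $\mathbf X,A,\mathbf X'$.
- Delete $Z_1\to A$ and $Z_2\to A$.
- Add a hidden common parent $L$ of $A$ and $Y$.

In $\mathcal G_{\mathbf X}$, the variables $Z_1,Z_2$ are marginally d-separated, and $\mathbf K$ d-separates them from $Y$. Hence $I(\mathcal H_0)\subseteq I(\mathcal G_{\mathbf X})$.

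However, $\mathcal H_0$ does not cover $\mathcal G_{\mathbf X}$. Let $A$ and $Y$ be independent noisy copies of a fair coin $L$, each with error probability $1/4$. Let all other variables be independent fair coins. Then (2) fails.

Next, consider which observed sets $\mathbf Z$ can separate the non-adjacent observed pairs of $\mathcal G_{\mathbf X}$.

- Separating $Z_1$ from $Z_2$ requires $\mathbf Z=\emptyset$, because every other observed variable is a common child of theirs or a descendant of one.
- Separating $Z_i$ from $Y$ requires $\mathbf X\cup\mathbf X'\subseteq\mathbf Z$. The path $Z_i\to X'\leftarrow A\to Y$, with $X'\in\mathbf X'$, then forces $A\in\mathbf Z$.
- Separating $Z_i$ from $A$ requires $\mathbf Z\cap\mathbf K=\mathbf X$.

The separations in the first two cases also hold in $\mathcal H_0$. Since d-separation of sets is decided pair by pair, the oracles for $\mathcal H_0$ and $\mathcal G_{\mathbf X}$ agree on every query with $\mathbf Z\cap\mathbf K\ne\mathbf X$. Each of these oracles comes from a perfect distribution on binary variables (Meek, 1995).

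Run the algorithm with $\mathcal G=\mathcal H_0$. A DAG that covers $\mathcal G$ has no constraint outside $I(\mathcal G)$, so the output must be equivalent to $\mathcal H_0$. If the algorithm makes fewer than $2^{n-4}-2$ calls, then some $\mathcal G_{\mathbf X}$ answers all of them in the same way. The algorithm gives the same output for $\mathcal G_{\mathbf X}$, and that output does not cover it. ■

## 6 Discussion

Monotone DAG faithfulness tried to relate active paths to the *amount* of information between variables. Our proofs use only a qualitative monotonicity, which follows from Fact 1: conditioning on further ancestors of the variables in a query cannot turn a separation into a connection. Under faithfulness, this is enough to make the large-sample output of ordinary DAG search causally sound in the presence of hidden variables, in the sense of Theorem 2.

The results have limits. They concern exact independence facts, and we give no finite-sample bounds. An inclusion-optimal DAG can be less informative than the output of FCI. In the second example of Section 4.1, FCI finds that $A$ does not cause $B$, whereas $\mathcal H$ leaves this open. A compelled edge excludes reverse causation, but establishing causation takes a further condition, such as that of Corollary 2. Only Theorems 1 and 2 allow selection.

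Theorem 4 concerns independence oracles. We leave open whether the numerical answers of an information oracle can make the same repair efficient under an assumption that, unlike monotone DAG faithfulness, is compatible with faithfulness on every structure.

## References

Andersson, S. A., Madigan, D., and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25:505–541.

Cheng, J., Greiner, R., Kelly, J., Bell, D., and Liu, W. (2002). Learning Bayesian networks from data: An information-theory based approach. *Artificial Intelligence*, 137:43–90.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554.

Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330.

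Chickering, D. M. and Meek, C. (2002). Finding optimal Bayesian networks. In *Proceedings of UAI*.

Chickering, D. M. and Meek, C. (2003). Monotone DAG faithfulness: A bad assumption. Technical Report MSR-TR-2003-16, Microsoft Research.

Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. In *Proceedings of UAI*.

Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Jaber, A., Zhang, J., and Bareinboim, E. (2019). Causal identification under Markov equivalence: Completeness results. In *Proceedings of ICML*.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20:491–505.

Mani, S., Spirtes, P., and Cooper, G. F. (2006). A theoretical study of Y structures for causal discovery. In *Proceedings of UAI*.

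Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proceedings of UAI*.

Mokhtarian, E., Akbari, S., Ghassami, A., and Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. In *KDD Workshop on Causal Discovery*.

Ogarrio, J. M., Spirtes, P., and Ramsey, J. (2016). A hybrid causal search algorithm for latent variable models. In *Proceedings of PGM*.

Perković, E., Textor, J., Kalisch, M., and Maathuis, M. H. (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *Journal of Machine Learning Research*, 18(220).

Shiragur, K., Zhang, J., and Uhler, C. (2024). Causal discovery with fewer conditional independence tests. In *Proceedings of ICML*.

Spirtes, P. (2001). An anytime algorithm for causal inference. In *Proceedings of AISTATS*.

Spirtes, P., Meek, C., and Richardson, T. (1995). Causal inference in the presence of latent variables and selection bias. In *Proceedings of UAI*.

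Tarjan, R. E. and Yannakakis, M. (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13:566–579.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. In *Proceedings of UAI*.

Verma, T. and Pearl, J. (1988). Causal networks: Semantics and expressiveness. In *Proceedings of the Fourth Workshop on Uncertainty in Artificial Intelligence*.

Verma, T. and Pearl, J. (1991). Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*.

## Appendix: Proofs

We prove Theorem 1 and then Theorem 3. We repeatedly use the observation that $M(\mathbf T)$ is a subgraph of $M(\mathbf W)$ whenever $\mathbf T\subseteq\mathbf{An}(\mathbf W\cup\mathbf S)$.

Call $V\in\mathbf W$ *terminal in $\mathbf W$* if it is an ancestor in $\mathcal G$ of no other member of $\mathbf W\cup\mathbf S$.

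**Lemma 2** *Let $V$ be terminal in $\mathbf W$. Any two members of $(\mathbf{Fam}_{\mathcal G}(V)\setminus\mathbf S)\cup\mathbf N_{\mathbf W}(V)$ are joined in $M(\mathbf W)$ by a path whose interior lies outside $\mathbf W$.*

**Proof:** The variable $V$ has no child in $\mathbf{An}(\mathbf W\cup\mathbf S)$. All of its neighbors in $M(\mathbf W)$ therefore belong to the clique $\mathbf{Fam}_{\mathcal G}(V)\setminus\mathbf S$.

Take $U\in\mathbf N_{\mathbf W}(V)$ and remove the last edge from a path linking $U$ to $V$. What remains is a possibly trivial path from $U$ to the clique, with every variable after $U$ outside $\mathbf W$. Members of the clique have trivial paths of this kind. Any two such paths can be joined within the clique. ■

### Proof of Theorem 1

*Construction.* Let $\pi=(V_1,\dots,V_n)$ be a topological order of $\mathcal H$, with prefixes $\mathbf W_i$ and with $\mathbf W_0=\emptyset$. Put
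$$\mathbf A_i=\mathbf{An}(\mathbf W_i\cup\mathbf S),\qquad\mathbf O_0=\mathbf O\cap\mathbf A_0.$$
The sets $\mathbf A_i$ are nested and ancestral. We can thus choose a topological order $\prec$ of $\mathcal G$ in which each of them is an initial segment.

Let $\tau$ list $\mathbf O_0$ in the order $\pi$, followed by the other observed variables in the order $\prec$. Set $\mathcal F=\mathcal H_\tau$. Construct $\mathcal G^+$ from $\mathcal G$ as follows:

- For each observed $X\notin\mathbf O_0$, add the edges of $\mathcal F$ into $X$.
- For each $X\in\mathbf O_0$, add a new selection variable $S_X$ with parent set $\mathbf{Fam}_{\mathcal F}(X)$.

The added edges between observed variables respect $\prec$, and the new variables have no children. Hence $\mathcal G^+$ is acyclic. If $\mathbf S=\emptyset$, then $\mathbf O_0=\emptyset$ and $\mathcal G^+=\mathcal G\cup\mathcal F$. This proves part 1.

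*The inclusion $I(\mathcal F)\subseteq I(\mathcal G)$.* This is immediate from Proposition 1.

*The inclusion $I(\mathcal G^+)\subseteq I(\mathcal F)$.* Fix $\mathbf W\subseteq\mathbf O$, and let $X$ be an ancestor of $\mathbf W$ in $\mathcal F$. If $X\in\mathbf O_0$, then $S_X$ makes $\mathbf{Fam}_{\mathcal F}(X)$ a clique of $M_{\mathcal G^+}(\mathbf W)$.

If $X\notin\mathbf O_0$, a directed path from $X$ to $\mathbf W$ in $\mathcal F$ avoids $\mathbf O_0$, and so lies in $\mathcal G^+$. The edges into $X$ also lie in $\mathcal G^+$, so $\mathbf{Fam}_{\mathcal F}(X)$ is again a clique. Thus $M_{\mathcal F}(\mathbf W)$ is a subgraph of $M_{\mathcal G^+}(\mathbf W)$, and Fact 1 gives the inclusion.

*The inclusion $I(\mathcal H)\subseteq I(\mathcal G^+)$.* By Proposition 1, it suffices to show that if $U$ is linked to $V_i$ in $\mathbf W_i$ with respect to $\mathcal G^+$, then it is also linked with respect to $\mathcal G$.

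The set $\mathbf A_i$ is an initial segment of $\prec$ and contains $\mathbf O_0$. Therefore $M_{\mathcal G^+}(\mathbf W_i)$ and $M(\mathbf W_i)$ have the same vertex set, $\mathbf A_i\setminus\mathbf S$. Take a path from $U$ to $V_i$ in the first graph whose interior lies outside $\mathbf W_i$. We replace each of its edges $Z-Z'$ that is missing from the second graph by a path in $M(\mathbf W_i)$ with interior outside $\mathbf W_i$. There are two cases.

(a) *The edge comes from the enlarged family of an observed $X\in\mathbf A_i\setminus\mathbf O_0$.* Let $\mathbf T$ be the prefix of $\tau$ ending at $X$. It consists of all observed variables up to $X$ in $\prec$. Hence $X$ is terminal in $\mathbf T$, the set $\mathbf T$ is contained in $\mathbf A_i$, and every vertex of $M(\mathbf T)$ outside $\mathbf T$ is hidden.

Both $Z$ and $Z'$ lie in $(\mathbf{Fam}_{\mathcal G}(X)\setminus\mathbf S)\cup\mathbf N_{\mathbf T}(X)$. By Lemma 2, they are joined by a path with hidden interior in $M(\mathbf T)$, and therefore in $M(\mathbf W_i)$.

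(b) *The edge comes from $S_X$ for some $X\in\mathbf O_0$.* Then $Z,Z'\in\mathbf{Fam}_{\mathcal F}(X)$, so neither follows $X$ in $\pi$. For every prefix $\mathbf T\subseteq\mathbf O_0$ of $\tau$ we have $M(\mathbf T)=M(\emptyset)$. Each of $Z,Z'$ therefore equals $X$, or is joined to $X$ in $M(\emptyset)$ by a path whose interior variables are hidden or follow $X$ in $\pi$.

At least one of $Z,Z'$ is $V_i$ or lies outside $\mathbf W_i$, so $X$ does not precede $V_i$ in $\pi$. If $X$ follows $V_i$, joining the two paths at $X$ gives the replacement. If $X=V_i$, then both $Z$ and $Z'$ lie in $\mathbf W_i$. The edge is then $U-V_i$ itself, and the path from $U$ to $X$ is the replacement.

After these replacements, $U$ is linked to $V_i$ in $\mathbf W_i$ with respect to $\mathcal G$. This completes part 2.

*Compelled edges.* Let $Z$ and $Z'$ be parents in $\mathcal F$ of some $X\in\mathbf O_0$, with $Z$ before $Z'$. Joining the paths described in case (b) at $X$ links $Z$ to $Z'$ in the prefix of $\tau$ ending at $Z'$. So $Z$ and $Z'$ are adjacent, and the subgraph of $\mathcal F$ on $\mathbf O_0$ has no v-structure.

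By Fact 2, this subgraph can be reoriented without cycles or v-structures so as to reverse any chosen edge. Because $\mathbf O_0$ is ancestral in $\mathcal F$, the resulting DAG is equivalent to $\mathcal F$. Hence no edge into $\mathbf O_0$ is compelled.

A compelled edge $X\to Y$ therefore has $Y\notin\mathbf A_0$, and consequently $X\prec Y$. This proves part 3. ■

### Proof of Theorem 3

From here on, $\mathbf S=\emptyset$. We need two more lemmas.

**Lemma 3** *Let $\mathbf K=\{V\}\cup\mathbf N_{\mathbf W}(V)$. Every path that links $V$ to another variable in $\mathbf W$ lies in $M(\mathbf K)$.*

**Proof:** Each edge of the path lies in the family of some $X\in\mathbf{An}(\mathbf W)$. Follow a directed path from $X$ to its first variable $Y$ in $\mathbf W$, allowing $Y=X$.

Starting at $V$, follow the linking path to the nearer end of the edge, move to $X$, and continue to $Y$. The interior of this route lies outside $\mathbf W$, so $Y\in\mathbf K$. Thus $X\in\mathbf{An}(\mathbf K)$, and the edge belongs to $M(\mathbf K)$. ■

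Call $V$ *simplicial in $\mathbf W$* if the members of $\mathbf N_{\mathbf W}(V)$ are pairwise linked in $\mathbf W$. By Lemma 2, terminal variables are simplicial. Every non-empty $\mathbf W$ therefore has a simplicial variable.

Given an order $\pi$ of $\mathbf W$, the procedure REORDER repeatedly removes, from the set that remains, the simplicial variable that comes last in $\pi$. It returns the reverse $\rho$ of the removal order. Recomputing all links after each removal takes $O(n^3)$ oracle calls in total. Removing variables on the basis of their Markov blankets is an established technique (for example, Mokhtarian et al., 2021). Here the choice of the *last* simplicial variable is what preserves the constraints of the input.

**Lemma 4** *Let $\rho$ be the output of* REORDER *on an order $\pi$ of $\mathbf W$. Any two variables in a common family of $\mathcal H_\rho$ are linked in $\mathbf W$, and $I(\mathcal H_\pi)\subseteq I(\mathcal H_\rho)$.*

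**Proof:** We use induction on $|\mathbf W|$. Write $\pi=(V_1,\dots,V_m)$, with prefixes $\mathbf W_j$, and let $V_i$ be the first variable removed.

The members of the family of $V_i$ are pairwise linked in $\mathbf W$ by its choice. Also, any pair linked in $\mathbf W\setminus\{V_i\}$ is linked in $\mathbf W$. Indeed, either the linking path avoids $V_i$, or both of its endpoints belong to $\mathbf N_{\mathbf W}(V_i)$. The first claim follows by induction.

For the second claim, apply Proposition 1 with $\mathcal H_\rho$ in the role of $\mathcal G$. We must show that if $U\in\mathbf W_{j-1}$ is not linked to $V_j$ in $\mathbf W_j$, then the rest of $\mathbf W_j$ d-separates the two variables in $\mathcal H_\rho$.

If $j<i$, then $\mathbf W_j$ is still a prefix after $V_i$ is deleted from $\pi$. By induction, the separation holds in $\mathcal H_\rho$ with its sink $V_i$ deleted. It therefore holds in $\mathcal H_\rho$.

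Suppose $j\ge i$. No variable after $V_i$ is simplicial in $\mathbf W$, so all terminal variables of $\mathbf W$ lie in $\mathbf W_j$. Every member of $\mathbf W$ is an ancestor of a terminal one, and so $M(\mathbf W_j)=M(\mathbf W)$.

If the separation failed, $M_{\mathcal H_\rho}(\mathbf W_j)$ would contain a path from $U$ to $V_j$ with interior outside $\mathbf W_j$. By the first claim, each of its edges can be replaced by a path in $M(\mathbf W)$ with interior outside $\mathbf W$. This would link $U$ to $V_j$ in $\mathbf W_j$, a contradiction. ■

*Test sets.* For a component $\mathbf B$ of the current DAG $\mathcal H$, let $\mathbf{Up}(\mathbf B)$ be the union of its proper ancestors in the acyclic graph of components.

Say that $\mathbf B$ is *attached* to a component $\mathbf C$ if $\mathbf Q=\mathbf{Pa}(\mathbf B)\cap\mathbf C$ is a non-empty clique and $\mathbf{Pa}(\mathbf B)\setminus\mathbf C\subseteq\mathbf{Pa}(\mathbf C)$. There is at most one such $\mathbf C$, since two would each precede the other.

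Each variable $B\in\mathbf B$ contributes the following *test sets*:

1. $\mathbf{Up}(\mathbf B)\cup\{B\}$.
2. $\mathbf{Up}(\mathbf C)\cup\mathbf Q\cup\{B\}$, if $\mathbf B$ is attached to $\mathbf C$.

Using Fact 2, orient $\mathbf B$ starting with $B$ and, for the second set, orient $\mathbf C$ starting with $\mathbf Q$. This gives a DAG $\mathcal D$ equivalent to $\mathcal H$ in which the test set $\mathbf W$ is ancestral. Within $\mathbf W$, the variable $B$ is a sink with parents $\mathbf{Pa}(\mathbf B)$. Whenever $I(\mathcal H)\subseteq I(\mathcal G)$, Proposition 1 thus gives
$$\mathbf N_{\mathbf W}(B)\subseteq\mathbf{Pa}(\mathbf B).\tag{3}$$

*The algorithm.* Start with $\mathcal H=\mathcal H_0$ and repeat the following steps.

1. Look for a test set $\mathbf W$ with two members that are adjacent in $\mathcal H$ but not linked in $\mathbf W$. If there is none, return $\mathcal H$.
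2. Let $\mathcal D$ be the equivalent DAG associated with $\mathbf W$. Apply REORDER to a topological order $\pi$ of the subgraph of $\mathcal D$ on $\mathbf W$, obtaining $\rho$.
3. Replace that subgraph by $\mathcal H_\rho$, keeping the parents of all variables outside $\mathbf W$. Take the result as the new $\mathcal H$.

*Progress.* The new graph is acyclic because $\mathbf W$ is ancestral in $\mathcal D$. Its constraints lie in $I(\mathcal G)$ by Proposition 1, applied to an order that begins with $\rho$.

The DAG $\mathcal H_\pi$ is a subgraph of $\mathcal D$ by Proposition 1, and $I(\mathcal H_\pi)\subseteq I(\mathcal H_\rho)$ by Lemma 4. All constraints of $\mathcal D$ within $\mathbf W$ are therefore retained. Variables outside $\mathbf W$ keep their parents and their sets of predecessors. By Proposition 1, all of $I(\mathcal D)$ is retained.

In particular, no new adjacency appears. The pair found in step 1 is no longer adjacent, by the first claim of Lemma 4. Hence there are at most $\binom n2+1$ rounds. Each round takes polynomial time and $O(n^3)$ oracle calls. This proves the complexity bound and part 1.

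*Correctness of directions.* At termination, adjacent members of each test set are linked in that set. We prove, by induction along the acyclic graph of components, that
$$\mathbf B\cap\mathbf{An}(\mathbf{Up}(\mathbf B))=\emptyset\tag{4}$$
for every component $\mathbf B$. Part 2 follows, because the tail of a compelled edge into $\mathbf B$ lies in $\mathbf{Up}(\mathbf B)$.

Suppose that $B\in\mathbf B$ violates (4). Write $\mathbf P=\mathbf{Pa}(\mathbf B)$. Let $\mathbf W$ be the first test set of $B$, with associated DAG $\mathcal D$. By (3) and the stopping condition, $\mathbf N_{\mathbf W}(B)=\mathbf P$.

Follow a directed path in $\mathcal G$ from $B$ to its first variable in $\mathbf{Up}(\mathbf B)$. This variable is linked to $B$ in $\mathbf W$, so it belongs to $\mathbf P$. Thus $B\in\mathbf{An}(\mathbf P)$ and $M(\mathbf P\cup\{B\})=M(\mathbf P)$. By Lemma 3, the paths linking $B$ to the members of $\mathbf P$ all lie in $M(\mathbf P)$.

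Take a topological order of $\mathcal D$ that begins with $\mathbf{Up}(\mathbf B)$. Let $C$ be the last member of $\mathbf P$, and let $\mathbf T$ be the prefix ending at $C$. Then $\mathbf P\subseteq\mathbf T\subseteq\mathbf W\setminus\{B\}$. Joining the linking paths at $B$ shows that every other member of $\mathbf P$ is linked to $C$ in $\mathbf T$. By Proposition 1,
$$\mathbf P\subseteq\mathbf{Fam}_{\mathcal D}(C).$$

Let $\mathbf C$ be the component containing $C$. The parents of $C$ within $\mathbf C$ are pairwise adjacent, and its other parents form $\mathbf{Pa}(\mathbf C)$. Hence $\mathbf B$ is attached to $\mathbf C$, with $\mathbf Q=\mathbf P\cap\mathbf C$. Let $\mathbf W'=\mathbf{Up}(\mathbf C)\cup\mathbf Q\cup\{B\}$ be the second test set of $B$.

There is a variable $Z\in\mathbf{Pa}(\mathbf C)\setminus\mathbf P$. Otherwise, in the DAG associated with $\mathbf W'$, the parents of $B$ would be exactly the family of the last member of $\mathbf Q$. Reversing the edge from that member to $B$ would create no cycle and change no v-structure. This is impossible, because the edge is compelled.

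Now choose $Q\in\mathbf Q$ that is an ancestor in $\mathcal G$ of no other member of $\mathbf Q$. By the induction hypothesis for $\mathbf C$, it is an ancestor of no member of $\mathbf{Up}(\mathbf C)$. Nor is it an ancestor of $B$, since it would then be a proper ancestor of a member of $\mathbf P\subseteq\mathbf{Up}(\mathbf C)\cup\mathbf Q$. Thus $Q$ is terminal in $\mathbf W'$.

Both $Z$ and $B$ are adjacent to $Q$ in $\mathcal H$, so the stopping condition links both to $Q$ in $\mathbf W'$. By Lemma 2, $Z$ and $B$ are linked in $\mathbf W'$. Since $Z\notin\mathbf P$, this contradicts (3). Therefore (4) holds. ■
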